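\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[2]{\left\|#1\right\|_{#2}}
\newcommand{\spn}[2]{\operatorname{span}_{#2}\left[#1\right]}
\newcommand{\ls}[1]{\limsup_{#1\to\infty}\,}
\newcommand{\T}{\mathcal{T}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\lpi}{$\lambda$ Policy Iteration}

\title{A Short Proof of the Performance Bounds\\ for Approximate \lpi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Our setting is the infinite-horizon control of a finite Markov Decision Process. We return to \lpi, the algorithm of \citet{ioffe} that interpolates between Value Iteration and Policy Iteration. \citet{scherrer} bounded the loss of its approximate form in terms of the approximation errors, in three ways: componentwise, in weighted $L_p$ span seminorm, and through a concentration coefficient. His proof, like its later variants, solves three coupled recursions. We show that these can be avoided. The concentration bound follows from monotonicity alone, once a suitable constant is added to each error. The whole theorem, with the original matrices and constants, follows by telescoping a single inequality. That inequality also gives the companion bounds in terms of Bellman residuals, two of which need a correction, and a constant independent of $\lambda$ for undiscounted problems.
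\end{abstract}

\section{Introduction}

This paper concerns infinite-horizon optimal control in Markov Decision Processes \citep{puterman,ndp}. \lpi\ \citep{ioffe} alternates a greedy step with a partial evaluation of the new policy, whose depth ranges from that of Value Iteration ($\lambda=0$) to that of Policy Iteration ($\lambda=1$). On large problems each evaluation is made with an error, and one wants to know how much these errors cost.

The main theorem of \citet{scherrer}\footnote{All statements and statement numbers quoted from this work are those of its arXiv version.} answers this question for all $\lambda$: the asymptotic loss is at most $\gamma/(1-\gamma)^2$ times the asymptotic size of the errors, measured in a span seminorm. The difficulty is that for $0<\lambda<1$ the update is not a contraction and the values need not increase. We get around it with two independent arguments. The first shows that every run has the same policies as a run to which the classical monotonicity argument applies. It proves the bound on the max norm of the loss with no matrix computation. The second follows one affine function of the current value, and proves the entire theorem. The only fact we take from the literature is the existence of an optimal stationary policy.

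Section~\ref{framework} describes the algorithm, states the theorem and reviews its existing proofs. Section~\ref{overview} gives the two arguments. Section~\ref{bounds} completes the proof of the theorem and treats Bellman residuals. Section~\ref{undisc} turns to undiscounted problems. The appendices concern only the side results.

\paragraph{Notations}
Functions on the finite state space are column vectors, and $\e$ is the constant vector $1$. Inequalities, absolute values, powers and upper limits of vectors are componentwise. For a distribution $\mu$ and $1\le p<\infty$, the {\bf weighted $L_p$ norm} and the {\bf span seminorm} are
$$
\norm{u}{p,\mu}:=\left(\mu^T|u|^p\right)^{1/p},\qquad \spn{u}{p,\mu}:=2\min_{a\in\mathbb R}\norm{u-a\e}{p,\mu}.
$$
We also write $\norm{u}{\infty}:=\max_x|u(x)|$ and $\spn{u}{\infty}:=\max_x u(x)-\min_x u(x)$.

\section{Framework and Known Results}
\label{framework}

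\subsection{Markov Decision Processes}

The sets of states and of actions are finite, and the discount factor satisfies $0<\gamma<1$. A {\bf policy} $\pi$ assigns an action to each state. It has a stochastic transition matrix $P^\pi$, a reward vector $r^\pi$, and a {\bf Bellman operator} $\T^\pi v:=r^\pi+\gamma P^\pi v$, which is affine and order preserving. The {\bf value} $v^\pi$ is the fixed point of $\T^\pi$. For every $v$ we have $(\T^\pi)^nv\to v^\pi$ and
\begin{equation}
\label{value}
v^\pi-v=(I-\gamma P^\pi)^{-1}(\T^\pi v-v).
\end{equation}
There is an {\bf optimal policy} $\pi_*$, whose value $v_*$ satisfies $v_*\ge v^\pi$ for all $\pi$ \citep{puterman}. We write $P_*:=P^{\pi_*}$. A policy $\pi$ is {\bf greedy} with respect to $v$ if $\T^\pi v\ge\T^{\pi'}v$ for all $\pi'$.

The {\bf concentration coefficient} $C(\nu)$ of a distribution $\nu$ \citep{munosapi,munosavi} is the least constant, assumed finite, such that every row of every $P^\pi$ is at most $C(\nu)\nu^T$.

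\subsection{The Algorithm}

Let $\lambda\in[0,1]$. We denote by $\T^\pi_\lambda v$ the unique solution $w$ of
\begin{equation}
\label{fix}
w=(1-\lambda)\T^\pi v+\lambda\T^\pi w.
\end{equation}
It is the average $(1-\lambda)\sum_{n\ge1}\lambda^{n-1}(\T^\pi)^nv$ if $\lambda<1$, and the limit $v^\pi$ if $\lambda=1$. From an arbitrary $v_0$, {\bf Approximate \lpi} computes, for $k\ge1$,
$$
\pi_k\ \text{greedy with respect to}\ v_{k-1},\qquad w_k:=\T^{\pi_k}_\lambda v_{k-1},\qquad v_k:=w_k+\epsilon_k,
$$
where the {\bf errors} $\epsilon_k$ are arbitrary vectors. We abbreviate $P_k:=P^{\pi_k}$ and $\T_k:=\T^{\pi_k}$. The quantity to be bounded is the {\bf loss} $l_k:=v_*-v^{\pi_k}\ge0$.

It is convenient to regard the initial value as an erroneous evaluation of the optimal policy, and to set
$$
\pi_0:=\pi_*,\qquad w_0:=v_*,\qquad \epsilon_0:=v_0-v_*.
$$
This convention has no effect on the algorithm or on any asymptotic statement.

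\subsection{The Theorem and its Existing Proofs}

Let $\beta:=\frac{(1-\lambda)\gamma}{1-\lambda\gamma}$ and $A_k:=(1-\lambda\gamma)(I-\lambda\gamma P_k)^{-1}P_k$. For $k>j\ge0$, define
\begin{align}
B_{jk}&:=\frac{1-\gamma}{\gamma^{k-j}}\Bigg[\frac{\lambda\gamma}{1-\lambda\gamma}\sum_{i=j}^{k-1}\beta^{i-j}(\gamma P_*)^{k-1-i}A_{i+1}\cdots A_{j+1}\nonumber\\
&\hspace{5cm}+\beta^{k-j}(I-\gamma P_k)^{-1}A_k\cdots A_{j+1}\Bigg],\label{defB}\\
B'_{jk}&:=\gamma B_{jk}P_j+(1-\gamma)P_*^{k-j}.\nonumber
\end{align}
The following statement collects the error propagation bounds of Lemma~21 and Propositions~24 and~26 of \citet{scherrer}.

\begin{theorem}[Performance of Approximate \lpi\ \citep{scherrer}]
\label{main}
The matrices $B_{jk}$ and $B'_{jk}$ are stochastic. Let $1\le p<\infty$, let $\mu$ and $\nu$ be distributions, and put $\mu_{kj}:=\frac12(B_{jk}+B'_{jk})^T\mu$. Then
\begin{align}
\forall k_0,\quad\ls{k}l_k&\le\frac1{1-\gamma}\ls{k}\sum_{j=k_0}^{k-1}\gamma^{k-j}(B_{jk}-B'_{jk})\epsilon_j,\label{main1}\\
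\ls{k}\norm{l_k}{p,\mu}&\le\frac{\gamma}{(1-\gamma)^2}\lim_{k_0\to\infty}\ \sup_{k>j\ge k_0}\spn{\epsilon_j}{p,\mu_{kj}},\label{main2}\\
\ls{k}\norm{l_k}{\infty}&\le\frac{\gamma}{(1-\gamma)^2}\,C(\nu)^{1/p}\,\ls{j}\spn{\epsilon_j}{p,\nu}.\label{main3}
\end{align}
\end{theorem}

For $\lambda=0$ and $\lambda=1$, bounds of this kind are due to \citet{ndp} in max norm and to \citet{munosapi,munosavi} in $L_p$ norm. For general $\lambda$, Scherrer derives relations for three sequences: the Bellman residual $\T_{k+1}v_k-v_k$, the distance $v_*-w_k$ and the shift $w_k-v^{\pi_k}$. He solves the first, substitutes it into the other two, and regroups the resulting double sums.

The later proofs known to us keep these three sequences. This is so of the max norm analysis of optimistic policy iteration by \citet{thiery} (see also \citealp[Section~2.5.2]{abstract}), of the componentwise analysis of Modified Policy Iteration by \citet{ampi}, and of its non-stationary extension by \citet{lesner}. The last two lighten the computation with a notation that leaves the matrices unspecified. \citet{canbolat} treat a different model, in which the errors are in the greedy step.

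\section{Main Proof Ideas}
\label{overview}

\subsection{Restoring Monotonicity}

The exact algorithm is easy to analyze when $v_0\le\T_1v_0$, because this property passes from one iteration to the next. An error does not destroy it provided that $\epsilon_k\le\gamma P_k\epsilon_k$. Now \emph{every} error satisfies this condition once a large enough constant is subtracted from it, and greedy policies do not see constants. We apply this idea after one transition, so that only averages of the errors matter.

\begin{proposition}[Max Norm Performance by Monotonicity]
\label{mono}
Let $\sigma_k$ be the difference between the largest and the smallest of the numbers $(P^\pi\epsilon_k)(x)$, over all policies $\pi$ and states $x$. Then
$$
\ls{k}\norm{l_k}{\infty}\le\frac{\gamma}{(1-\gamma)^2}\ls{k}\sigma_k.
$$
\end{proposition}

\begin{proof}
Adding constants to $v_0,\epsilon_1,\epsilon_2,\dots$ changes each $v_k$ by a constant. The same policies remain greedy, and $l_k$ and $\sigma_k$ are unchanged. So we may assume that $v_0\le\T_1v_0$ and that, for all $\pi$ and $k\ge1$,
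\begin{equation}
\label{window}
-\frac{\sigma_k}{1-\gamma}\,\e\ \le\ P^\pi\epsilon_k\ \le\ -\frac{\gamma\sigma_k}{1-\gamma}\,\e,
\end{equation}
since this interval has length $\sigma_k$.

We claim that $\T_kv_{k-1}\le\T_k^2v_{k-1}$ for all $k\ge1$. This holds for $k=1$. If it holds for $k$, the sequence $(\T_k^nv_{k-1})_{n\ge1}$ is non-decreasing with limit $v^{\pi_k}$. As $w_k$ is an average of its terms, or its limit,
\begin{equation}
\label{chain}
\T_kv_{k-1}\le w_k\le\T_kw_k\le v^{\pi_k}.
\end{equation}
Hence $\T_{k+1}v_k-v_k\ge\T_kv_k-v_k\ge\gamma P_k\epsilon_k-\epsilon_k$. Multiplying by $\gamma P_{k+1}$ and using Equation~\ref{window}, we get
$$
\T_{k+1}^2v_k-\T_{k+1}v_k\ \ge\ \gamma\left(\gamma P_{k+1}P_k\epsilon_k-P_{k+1}\epsilon_k\right)\ \ge\ 0,
$$
which proves the claim.

Equation~\ref{chain} therefore holds for all $k\ge1$. It gives $0\le l_k\le v_*-w_k$ and, since $\pi_{k+1}$ is greedy,
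$$
v_*-w_{k+1}\le v_*-\T^{\pi_*}v_k=\gamma P_*(v_*-w_k)-\gamma P_*\epsilon_k.
$$
Thus $\norm{v_*-w_{k+1}}{\infty}\le\gamma\norm{v_*-w_k}{\infty}+\frac{\gamma\sigma_k}{1-\gamma}$, and the result follows.
\end{proof}

By Jensen's inequality, $\norm{P^\pi\epsilon_k-a\e}{\infty}\le C(\nu)^{1/p}\norm{\epsilon_k-a\e}{p,\nu}$ for all $\pi$ and $a$. So $\sigma_k\le C(\nu)^{1/p}\spn{\epsilon_k}{p,\nu}$, and \emph{Equation~\ref{main3} is proved}. Since also $\sigma_k\le\spn{\epsilon_k}{\infty}\le2\norm{\epsilon_k}{\infty}$, we obtain the familiar max norm bound with constant $2\gamma/(1-\gamma)^2$ as well. The weights of the average that defines $w_k$ played no role, so the proof covers Modified Policy Iteration too.

\begin{remark}[Origin of the Argument]
The monotone analysis of the exact algorithm, and the shift of the \emph{initial} value that makes it applicable, are classical (\citealp{shin,ioffe}; see also \citealp[Appendix~B.3]{scherrer}). \citet{sidford} and \citet{eshwar} design approximate algorithms so as to keep $v\le\T^\pi v$. What we have not seen elsewhere is the normalization of the errors in Equation~\ref{window}, which leaves the algorithm as it is and loses nothing in the constant.
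\end{remark}

\subsection{A Single Inequality for the Componentwise Analysis}

Equations~\ref{main1} and~\ref{main2} record in which states the errors matter, and a constant shift forgets this. But the shift suggests what to do. The least constant one must subtract from $v$ to obtain $v\le\T^\pi v$ is $\max_x(v-\T^\pi v)(x)/(1-\gamma)$, which leads to a bound of the type introduced by \citet{macqueen}:
$$
\norm{v_*-v^\pi}{\infty}\le\max_x\,(v_*-v)(x)+\frac1{1-\gamma}\max_x\,(v-\T^\pi v)(x).
$$
We replace the two maxima by weighted sums, that is by $Q(v_*-v)+H(v-\T^\pi v)$ with non-negative matrices $Q$ and $H$. One iteration preserves this form.

\begin{lemma}[One Iteration]
\label{step}
Let $\pi$ be greedy with respect to $v$, and let $w:=\T^\pi_\lambda v$. Let $Q$ and $H$ have non-negative entries, and put
$$
\tilde H:=\left[\lambda Q+(1-\lambda)H\right](I-\lambda\gamma P^\pi)^{-1}\gamma P^\pi.
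$$
Then $\tilde H$ has non-negative entries and, for every policy $\pi'$,
$$
Q(v_*-w)+H(w-\T^\pi w)\ \le\ \gamma QP_*(v_*-v)+\tilde H(v-\T^{\pi'}v).
$$
\end{lemma}

\begin{proof}
We have $\tilde H\ge0$ because $(I-\lambda\gamma P^\pi)^{-1}=\sum_{n\ge0}(\lambda\gamma P^\pi)^n$. Let $z:=\T^\pi v-\T^\pi w$. Equation~\ref{fix} says that
$$
w=\T^\pi v-\lambda z\qquad\text{and}\qquad w-\T^\pi w=(1-\lambda)z.
$$
Thus $z=\gamma P^\pi(v-w)=\gamma P^\pi(v-\T^\pi v)+\lambda\gamma P^\pi z$, that is $z=(I-\lambda\gamma P^\pi)^{-1}\gamma P^\pi(v-\T^\pi v)$. The left side of the inequality therefore equals
$$
Q(v_*-\T^\pi v)+\left[\lambda Q+(1-\lambda)H\right]z=Q(v_*-\T^\pi v)+\tilde H(v-\T^\pi v).
$$
As $\pi$ is greedy, $v_*-\T^\pi v\le v_*-\T^{\pi_*}v=\gamma P_*(v_*-v)$ and $v-\T^\pi v\le v-\T^{\pi'}v$.
\end{proof}

Fix $k\ge1$. We apply the lemma backwards from iteration $k$, with the matrices $Q_j:=(\gamma P_*)^{k-j}$ and
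\begin{equation}
\label{defH}
H_k:=(I-\gamma P_k)^{-1},\qquad H_{j-1}:=\left[\lambda Q_j+(1-\lambda)H_j\right](I-\lambda\gamma P_j)^{-1}\gamma P_j\quad(1\le j\le k).
\end{equation}
We also put $H'_j:=Q_j+\gamma H_jP_j$. The dependence on $k$ is left implicit.

\begin{lemma}[Componentwise Bound at Every Iteration]
\label{tele}
We have $\displaystyle l_k\le\sum_{j=0}^{k-1}(H_j-H'_j)\epsilon_j$.
\end{lemma}

\begin{proof}
The map $\Phi_j(v):=Q_j(v_*-v)+H_j(v-\T_jv)$ is affine, with linear part $H_j-H'_j$. For $0\le j<k$, Lemma~\ref{step} with $\pi=\pi_{j+1}$ and $\pi'=\pi_j$ gives
$$
\Phi_{j+1}(w_{j+1})\le\Phi_j(v_j)=\Phi_j(w_j)+(H_j-H'_j)\epsilon_j.
$$
Sum over $j$. At one end $\Phi_k(w_k)=l_k$, by Equation~\ref{value}. At the other $\Phi_0(w_0)=0$, since $w_0=v_*=\T_0v_*$.
\end{proof}

\section{Performance Bounds for Approximate \lpi}
\label{bounds}

Lemma~\ref{tele} is already the componentwise bound, up to the names of the matrices. To pass to norms we use Jensen's inequality, as \citet{munosavi} and \citet{scherrer} do, but on one term at a time.

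\begin{lemma}[From Stochastic Matrices to Span Seminorms]
\label{jensen}
Let $S$ and $S'$ be stochastic matrices, $\mu$ a distribution, and $\bar\mu:=\frac12(S+S')^T\mu$. Then $\norm{(S-S')y}{p,\mu}\le\spn{y}{p,\bar\mu}$ for all $y$.
\end{lemma}

\begin{proof}
Let $\bar S:=\frac12(S+S')$. Since $(S-S')\e=0$, for every real $a$ we have $|(S-S')y|^p\le\left(2\bar S|y-a\e|\right)^p\le2^p\bar S|y-a\e|^p$. Multiply by $\mu^T$ and minimize over $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Equation~\ref{defH} reads $H_j=\frac{\lambda\gamma}{1-\lambda\gamma}(\gamma P_*)^{k-1-j}A_{j+1}+\beta H_{j+1}A_{j+1}$, and the bracket in Equation~\ref{defB} is this recursion written out. Hence
$$
H_j=\frac{\gamma^{k-j}}{1-\gamma}B_{jk}\qquad\text{and}\qquad H'_j=\frac{\gamma^{k-j}}{1-\gamma}B'_{jk}.
$$
Downward induction in Equation~\ref{defH} gives $H_j\e=\frac{\gamma^{k-j}}{1-\gamma}\e$, because
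\begin{equation}
\label{scalar}
\left(\lambda+\frac{1-\lambda}{1-\gamma}\right)\frac{\gamma}{1-\lambda\gamma}=\frac{\gamma}{1-\gamma}.
\end{equation}
So $B_{jk}$ is stochastic, and then so is $B'_{jk}$. Lemma~\ref{tele}, followed by the triangle inequality and Lemma~\ref{jensen}, gives for every $k\ge1$
\begin{align}
0\le l_k&\le\frac1{1-\gamma}\sum_{j=0}^{k-1}\gamma^{k-j}(B_{jk}-B'_{jk})\epsilon_j,\label{finite1}\\
\norm{l_k}{p,\mu}&\le\frac1{1-\gamma}\sum_{j=0}^{k-1}\gamma^{k-j}\spn{\epsilon_j}{p,\mu_{kj}}.\label{finite2}
\end{align}
For fixed $k_0$, the terms with $j<k_0$ are $O(\gamma^k)$. Together with $\sum_{n\ge1}\gamma^n=\frac{\gamma}{1-\gamma}$, this yields Equations~\ref{main1} and~\ref{main2}.

Finally, by Equation~\ref{defH}, $B_{jk}$ is a non-negative matrix times $P_{j+1}$. Each row of $B_{jk}$ and of $B'_{jk}$ is thus an average of rows of transition matrices. So $\mu_{kj}\le C(\nu)\nu$, and $\spn{\epsilon_j}{p,\mu_{kj}}\le C(\nu)^{1/p}\spn{\epsilon_j}{p,\nu}$. Taking for $\mu$ each of the finitely many point masses turns Equation~\ref{main2} into Equation~\ref{main3}.
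\end{proof}

\begin{remark}[Relation with the Original Proof]
The complete proof consists of Lemmas~\ref{step}, \ref{tele} and~\ref{jensen} and the lines above; it does not use Proposition~\ref{mono}. Like the proofs of \citet{munosapi} and \citet{scherrer}, it compares each greedy policy with the optimal policy and with the previous one. The saving is that the residual, the distance and the shift are never bounded separately. There is no nested sum to reorder and no remainder to carry, and the matrices are stochastic by the single identity of Equation~\ref{scalar}. Their closed form is needed only to see that we have proved the same statement.

The exact algorithm needs no separate treatment either. When only $\epsilon_0$ is non-zero, Equation~\ref{finite1} gives $\norm{l_k}{\infty}\le\frac{\gamma^k}{1-\gamma}\spn{v_*-v_0}{\infty}$, the first rate in Proposition~19 of \citet{scherrer}.
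\end{remark}

\paragraph{Bounds in terms of Bellman residuals}
Scherrer accompanies each inequality of Theorem~\ref{main} with two others, in terms of the {\bf Bellman residual} $b_k:=\T_{k+1}v_k-v_k$ and of the {\bf Policy Bellman residual} $b'_k:=\T_kv_k-v_k$. These do not involve $\lambda$. One application of Lemma~\ref{step} gives the following (Appendix~\ref{appres}).

\begin{proposition}[Performance in Terms of Bellman Residuals]
\label{res}
For $k>j\ge0$, consider the stochastic matrices
\begin{align*}
D&:=(1-\gamma)P_*(I-\gamma P_*)^{-1},& D'_k&:=(1-\gamma)P_k(I-\gamma P_k)^{-1},\\
C_{jk}&:=(1-\gamma)P_*^{k-j}(I-\gamma P_j)^{-1},& C'_{jk}&:=P_*^{k-1-j}D'_{j+1}.
\end{align*}
\begin{enumerate}
\item[(i)] For all $k\ge1$, we have $l_k\le\frac{\gamma}{1-\gamma}(D-D'_k)b_{k-1}$. With $\mu''_k:=\frac12(D+D'_k)^T\mu$,
$$
\norm{l_k}{p,\mu}\le\frac{\gamma}{1-\gamma}\spn{b_{k-1}}{p,\mu''_k},\qquad\norm{l_k}{\infty}\le\frac{\gamma\,C(\nu)^{1/p}}{1-\gamma}\spn{b_{k-1}}{p,\nu}.
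$$
\item[(ii)] Equations~\ref{main1}--\ref{main3}, \ref{finite1} and~\ref{finite2} hold with $(C_{jk},C'_{jk},b'_j)$ in place of $(B_{jk},B'_{jk},\epsilon_j)$, the same substitution being made in $\mu_{kj}$.
\end{enumerate}
\end{proposition}

Part~(i) and the concentration bound of part~(ii) are exactly as in \citet{scherrer}. His two remaining inequalities, the second of Lemma~21 and the second of Proposition~24, differ from part~(ii): the power $P_*^{k-1-j}$ is replaced there by its average $(1-\gamma)(I-\gamma P_*)^{-1}$, inside the upper limit. In that form they are false, as Appendix~\ref{appcex} shows, and part~(ii) is the corrected version.

\section{Application to Undiscounted Problems}
\label{undisc}

To cover the game of Tetris, \citet{scherrer} also studies the case $\gamma=1$. Vectors are then indexed by the non-terminal states, and the matrices $P^\pi$ are substochastic. It is assumed that, for some $n_0\ge1$ and $0<\alpha<1$, every product of $n_0$ of them has row sums at most $\alpha$. An optimal stationary policy still exists \citep[Chapter~2]{ndp}.

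In his bound, the weights of the past errors add up to a constant $K(\lambda,n_0)$ that depends on $\lambda$. His Remark~31 asks whether a similar result holds for all $\lambda$ with the value at the endpoints, $K_0:=\frac{n_0^2}{(1-\alpha)^2}-\frac{n_0}{1-\alpha}$. Equation~\ref{defH} gives a positive answer (Appendix~\ref{appundisc}).

\begin{proposition}[An Undiscounted Bound that is Independent of $\lambda$]
\label{undiscounted}
In this setting Lemma~\ref{tele} holds for all $\lambda\in[0,1]$. The row sums of $H_j$ and $H'_j$ are at most $\delta_{k-j}$, where $\delta_n:=\sum_{m\ge n}\alpha^{\lfloor m/n_0\rfloor}$, and
$$
K:=\sum_{n\ge1}\delta_n=K_0-\frac{n_0(n_0-1)}{2(1-\alpha)}\le K_0.
$$
If $\tilde\mu_{kj}$ is a distribution of which $(H_j+H'_j)^T\mu$ is a multiple, then
$$
\ls{k}\norm{l_k}{p,\mu}\le2K\lim_{k_0\to\infty}\ \sup_{k>j\ge k_0}\norm{\epsilon_j}{p,\tilde\mu_{kj}}.
$$
\end{proposition}

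The factor $2$, which is not printed in Scherrer's Proposition~30, is the usual price of using a norm in place of a span. For $n_0=1$ we find the classical constant $2\alpha/(1-\alpha)^2$.

\section{Conclusion and Future Work}

The performance bounds of Approximate \lpi\ rest on two simple facts. Up to constants that the policies ignore, every run preserves the inequalities of the classical monotone analysis. And a weighted sum of the distance and the residual keeps its form through an iteration, so that the errors simply add up. The first fact gives the concentration bound, and the second gives the whole theorem. It would be interesting to know whether either one shortens the analysis of the non-stationary algorithms of \citet{lesner}, where the residual extends over several policies.

\appendix
\bigskip
\begin{center}{\Large\bf Appendices}\end{center}

\section{Proof of Proposition~\ref{res} (Bellman residuals)}
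\label{appres}

Apply Lemma~\ref{step} with $v=v_{k-1}$, $\pi=\pi_k$, $Q=I$ and $H=(I-\gamma P_k)^{-1}$. Its left side is $l_k$. Since $\lambda I+(1-\lambda)H=H(I-\lambda\gamma P_k)$, we have $\tilde H=\frac{\gamma}{1-\gamma}D'_k$. So, for every $\pi'$,
$$
l_k\le\gamma P_*(v_*-v_{k-1})-\frac{\gamma}{1-\gamma}D'_k(\T^{\pi'}v_{k-1}-v_{k-1}).
$$

For~(i), take $\pi'=\pi_k$. Equation~\ref{value} for $\pi_*$ and the greediness of $\pi_k$ give $v_*-v_{k-1}\le(I-\gamma P_*)^{-1}b_{k-1}$, whence the componentwise bound.

For~(ii), take $\pi'=\pi_{k-1}$. By Equation~\ref{value}, $v_*-v_{k-1}=l_{k-1}+(I-\gamma P_{k-1})^{-1}b'_{k-1}$, so
$$
l_k\le\gamma P_*l_{k-1}+\frac{\gamma}{1-\gamma}(C_{k-1,k}-C'_{k-1,k})b'_{k-1}.
$$
Induction from $l_0=0$ gives the analogue of Equation~\ref{finite1}.

All four matrices are averages of non-empty products of transition matrices, so their rows are at most $C(\nu)\nu^T$. The remaining bounds follow from Lemma~\ref{jensen} as in the proof of Theorem~\ref{main}.\qed

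\section{A Counterexample (Policy Bellman residual)}
\label{appcex}

With
\begin{align*}
C_k&:=(1-\gamma)^2(I-\gamma P_*)^{-1}P_*(I-\gamma P_k)^{-1},\\
C'_k&:=(1-\gamma)^2(I-\gamma P_*)^{-1}P_{k+1}(I-\gamma P_{k+1})^{-1}
\end{align*}
and $\mu'_k:=\frac12(C_k+C'_k)^T\mu$, the two inequalities in question are
\begin{align*}
\ls{k}l_k&\le\frac{\gamma}{(1-\gamma)^2}\ls{k}(C_k-C'_k)b'_k,\\
\ls{k}\norm{l_k}{p,\mu}&\le\frac{\gamma}{(1-\gamma)^2}\ls{k}\spn{b'_k}{p,\mu'_k}.
\end{align*}

Take $\gamma=\frac12$, so that $\gamma/(1-\gamma)^2=2$, and states $0,1,2$. State $0$ is absorbing, with reward $0$. In a state $x\in\{1,2\}$ one may move to $x-1$ with reward $0$, or stay, with reward $-2$ if $x=1$ and $-6$ if $x=2$. Always moving is optimal, and $v_*=0$.

For any $\lambda$, the errors can be chosen so that $v_k=(0,5,-12)$ for even $k$ and $v_k=(0,-4,9)$ for odd $k$. For $k\ge1$ one then computes:
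\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$k$ & $(\pi_k(1),\pi_k(2))$ & $l_k(2)$ & $b'_k$ & $(2C_k|b'_k|)(2)$ & $(2C'_k|b'_k|)(2)$\\ \hline
odd & (stay, move) & $2$ & $(0,0,-11)$ & $0$ & $11$\\
even & (move, stay) & $12$ & $(0,-5,0)$ & $5/2$ & $15/2$
\end{tabular}
\end{center}
At state $2$, the first inequality reads $12\le\max(11,5)$. For the second, let $p=1$ and let $\mu$ be the point mass at state $2$. Then $\spn{b'_k}{1,\mu'_k}\le((C_k+C'_k)|b'_k|)(2)$, so the inequality would imply $12\le\max(11,10)$. Both are false.

\section{Proof of Proposition~\ref{undiscounted} (undiscounted case)}
\label{appundisc}

A product of $m$ transition matrices has row sums at most $\alpha^{\lfloor m/n_0\rfloor}$. The inverses in Equations~\ref{value} and~\ref{defH} are therefore convergent non-negative power series, and the proofs of Lemmas~\ref{step} and~\ref{tele} apply unchanged with $\gamma=1$.

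Expanding the inverses writes $H_j$ and $H'_j$ as non-negative combinations of products of transition matrices. Following \citet{ampi}, we group these products by length. The total coefficient of those of length $m$ is the coefficient of $t^m$ after every transition matrix is replaced by an indeterminate $t$. By Equation~\ref{scalar} with $t$ in place of $\gamma$, this substitution turns both $H_j$ and $H'_j$ into $t^{k-j}/(1-t)$. So each length $m\ge k-j$ has total coefficient $1$, no shorter length occurs, and the row sums are at most $\delta_{k-j}$. Writing $m=qn_0+s$ with $0\le s<n_0$,
$$
K=\sum_{m\ge0}m\,\alpha^{\lfloor m/n_0\rfloor}=\frac{n_0^2\,\alpha}{(1-\alpha)^2}+\frac{n_0(n_0-1)}{2(1-\alpha)}=K_0-\frac{n_0(n_0-1)}{2(1-\alpha)}.
$$

Finally, let $S:=H_j+H'_j$. H\"older's inequality gives $(S|\epsilon_j|)^p\le(2\delta_{k-j})^{p-1}S|\epsilon_j|^p$, and we have $S^T\mu\le2\delta_{k-j}\tilde\mu_{kj}$. Lemma~\ref{tele} and the triangle inequality then give
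$$
\norm{l_k}{p,\mu}\le2\sum_{j=0}^{k-1}\delta_{k-j}\norm{\epsilon_j}{p,\tilde\mu_{kj}}.
$$
For fixed $k_0$, the terms with $j<k_0$ vanish as $k\to\infty$, and the result follows.\qed

\end{document}
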